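# Minimax Regret for Concave Statistical Utility Bandits via Penalized Influence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$-armed bandits in which a sampling distribution is judged by a concave functional of the mixture law it induces. Carrasco and Cholaquidis bounded the regret of an influence-function method relative to a truncated simplex. We determine the minimax regret relative to the whole simplex, up to universal constants. Suppose that the influence functions are bounded and that empirical laws converge at rate $\rho(n)$ in a distance adapted to the utility. Over such utilities, the minimax regret after $T$ rounds has order
$$\min\{T,\ \sqrt{KT}+T\rho(T/\log K)\}.$$
The upper bound is attained by an anytime mirror-ascent method that penalizes arms whose weight is large compared with their sample size. It requires neither differentiability of the utility nor stability of its influence function. The lower bound shows that the factor $\log K$ cannot be removed. We apply the result to the variance and to the squared Wasserstein distance in any dimension, without density assumptions.

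## 1. Introduction

When the value of a bandit policy depends on the whole distribution of its rewards, the best policy may have to mix arms. Promoting variability and matching a target distribution are two examples. A weight vector $w$ induces the law $P^w=\sum_kw_kP^k$, and the learner seeks to maximize a concave utility $U(w)=\mathfrak U(P^w)$. It must find the good arms and also estimate the functional along the mixtures it plays.

Carrasco and Cholaquidis [7] approach this problem by entropic mirror ascent with a plug-in influence function, keeping every weight above a floor $\gamma<1/K$. Their Theorem 2 and their bias estimate give expected regret
$$O\Big(\gamma^{-1}\sqrt{V_0T\log(1/\gamma)}+LC_d\sqrt{T/\gamma}\Big)\tag{1}$$
relative to the best mixture that respects the floor. Here $V_0$ bounds the second moment of the score, $L$ is a Lipschitz constant of the influence function, and empirical laws are assumed to converge at rate $C_d/\sqrt n$. The floor can cost order $K\gamma$ per round, so (1) yields only the rate $T^{3/4}$, up to a logarithm, against the true optimum. Its estimation term also grows at least as fast as $\sqrt K$.

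In this paper we remove the floor and find the optimal rate. Let $\rho(n)$ be the worst-case expected distance between a law and its empirical version based on $n$ samples. Our main result, Theorem 2, is that on the whole simplex
$$\mathbb E[\mathrm{Reg}(T)]\le C\Big(\sqrt{KT}+T\rho\big(\lceil T/\lfloor\log_2K\rfloor\rceil\big)\Big),\tag{2}$$
where $C$ is universal. For $\rho(n)\le C_d/\sqrt n$, this has order $\sqrt{KT}+C_d\sqrt{T\log K}$. Slower rates are allowed as well. Theorem 3 provides, for each rate, one utility on which (2), capped at $T$, is tight for every $K$ and $T$. We also obtain a bound on the whole simplex under the hypotheses of [7, Theorem 2] alone (Corollary 1).

The obstacle is that a budget of $T$ samples gives a typical arm only $T/K$ of them. Adding up the errors of the individual arms therefore leads to $T\rho(T/K)$. The error of a mixture can be much smaller, since it is governed by $\sum_kw_k^2/N_k$, where $N_k$ is the sample size of arm $k$. We subtract from the score of arm $k$ a penalty proportional to $w_k/N_k$. Averaged under the learner's weights, the penalty cancels the estimation error. Summed over time for a fixed arm, it grows only when that arm's sample size doubles, and only $O(\log K)$ doublings matter.

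Several earlier methods for nonlinear objectives use confidence bounds: see [2] for concave rewards, [5] for smooth losses, [15] for kernel scores and [19] for distortion riskmetrics. Greedy mixture selection is analyzed in [10], under conditions that keep the iterates in the interior. The closest work on sharing estimation costs across sources is multi-distribution learning [4, 13, 14, 21], where the need for a logarithmic overhead in $K$ has also been discussed [4, 8]. In particular, Zhang et al. [21] combine a no-regret update with empirical risk minimization on reweighted, reused samples. They obtain a sample complexity that is additive in $K$ and the VC dimension, up to polylogarithmic factors. We borrow that combination. In their setting, however, only the final hypothesis is evaluated, whereas here every sampling distribution is charged for its suboptimality. We know of no earlier cumulative regret bound of the form (2).

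Section 2 describes the model, and Section 3 gives the algorithm. Section 4 bounds its regret for arbitrary scores. Section 5 constructs the penalized plug-in score and proves (2). Section 6 proves the lower bound, Section 7 treats the variance and Wasserstein utilities, and Section 8 concludes.

### 1.1 Notation

We write $Pf=\int f\,dP$, $x_+=\max\{x,0\}$, and $\delta_x$ for a point mass. The probability simplex in $\mathbb R^K$ is $\Delta$, and its relative interior is $\mathring\Delta$. Throughout, $K\ge2$ and $J=\lfloor\log_2K\rfloor$. The letters $C,c$ denote positive universal constants whose values may change.

## 2. Statistical utility bandits

### 2.1 Sampling model and regret

The arms have unknown laws $P^1,\dots,P^K$ on a standard Borel space $\mathcal X$. Let $\mathcal F_t$ be generated by the first $t$ actions and rewards. In round $t$, the learner chooses an $\mathcal F_{t-1}$-measurable $w_t\in\Delta$, draws $A_t\sim w_t$, and observes $R_t\sim P^{A_t}$. The functional $\mathfrak U$ is known.

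**Assumption 1.** The function $U(w)=\mathfrak U(P^w)$ is concave and continuous on $\Delta$.

Let $w^\star$ maximize $U$ on $\Delta$, put $U^\star=U(w^\star)$, and define
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(U^\star-U(w_t)\big).$$
This dominates the regret of [7] for every floor $\gamma$.

### 2.2 Scores

A *score* for round $t$ is a measurable function $S_t(k,x)$ of an arm and a reward, determined by $\mathcal F_{t-1}$.

**Assumption 2.** For a known $V>0$, almost surely for all $t$ and $k$,
$$P^k\big[S_t(k,\cdot)^2\big]\le V\Big(1+\frac1{Kw_{t,k}}\Big).$$

Set $g_{t,k}=P^kS_t(k,\cdot)$. The *defect* of the score at $u\in\Delta$ is
$$\mathsf E_t(u)=U(u)-U(w_t)-\langle g_t,u-w_t\rangle .$$
It is nonpositive when $g_t$ is a supergradient of $U$ at $w_t$.

## 3. The mirror-ascent algorithm

We use the log-barrier geometry, as in [1], with Bregman divergence
$$D(u\|w)=\sum_{k=1}^K\Big(\frac{u_k}{w_k}-1-\log\frac{u_k}{w_k}\Big).$$
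Time is divided into consecutive epochs $I_1,I_2,\dots$, where $I_\ell$ has $n_\ell$ rounds. For $\ell\ge0$, set
$$n_\ell=2^{\ell+3},\qquad \eta_\ell=\sqrt{\frac K{Vn_\ell}},\qquad \varepsilon_\ell=\eta_\ell V=\frac K{\eta_\ell n_\ell}.$$

**Algorithm 1.** Let $\bar w_0$ be uniform. In epoch $\ell\ge1$, start from $\bar w_{\ell-1}$ and do the following in each round $t$.

1. Draw $A_t\sim w_t$ and observe $R_t$. Let $Y_t$ be $S_t(A_t,R_t)$ clipped to $[-1/(4\eta_\ell),1/(4\eta_\ell)]$.
2. Set $\widehat G_{t,k}=\big(\mathbf 1\{A_t=k\}Y_t+4\varepsilon_\ell/K\big)/w_{t,k}$.
3. Compute $w_t^+=\arg\max_{w\in\mathring\Delta}\{\eta_\ell\langle\widehat G_t,w\rangle-D(w\|w_t)\}$. Use it as $w_{t+1}$ if the epoch continues.

At the end of the epoch, set $\bar w_\ell=n_\ell^{-1}\sum_{t\in I_\ell}w_t$.

Biasing an update to produce a negative term in the inverse weights is a known device [1, 11], and bonuses that offset clipping appear in [22]. Restarting from the previous average will avoid the usual factor $\log T$ of the log-barrier. The next lemma is the standard one-step calculation.

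**Lemma 1.** For $t\in I_\ell$ and $u\in\mathring\Delta$,
$$\langle\widehat G_t,u-w_t\rangle\le\frac{D(u\|w_t)-D(u\|w_t^+)}{\eta_\ell}+2\eta_\ell Y_t^2+2\varepsilon_\ell .$$

*Proof.* Omit the indices $t$ and $\ell$. Put
$$z_k=\eta w_k\widehat G_k=\eta\mathbf 1\{A=k\}Y+4/n,\qquad x_k=w_k^+/w_k .$$
Since $n\ge16$, we have $|z_k|\le1/2$. First-order optimality and the three-point identity give
$$\eta\langle\widehat G,u-w\rangle=D(u\|w)-D(u\|w^+)+\sum_k\big[z_k(x_k-1)-(x_k-1-\log x_k)\big].$$
The maximum of the $k$th summand over $x_k>0$ is $-z_k-\log(1-z_k)\le z_k^2$. Finally,
$$\sum_kz_k^2\le2\eta^2Y^2+32K/n^2\le2\eta^2Y^2+2\eta\varepsilon.\qquad\square$$

The optimality condition reads $1/w_k^+=(1-z_k)/w_k+\mu$ for a scalar $\mu$. Some $w_k^+$ is at least $1/K$, so $\mu\le K$. Hence the inverse weights have a deterministic bound at each finite time, and the expectations in the next section are finite.

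## 4. Regret analysis

Define
$$u_\ell=\tfrac34w^\star+\tfrac14\bar w_{\ell-1},\qquad \sigma(u,w)=\frac1K\sum_k\frac{u_k}{w_k}.$$

**Proposition 1.** Under Assumption 2, for $t\in I_\ell$,
$$\langle g_t,u_\ell-w_t\rangle+3\varepsilon_\ell\,\sigma(u_\ell,w_t)\le\frac{\mathbb E[D(u_\ell\|w_t)-D(u_\ell\|w_t^+)\mid\mathcal F_{t-1}]}{\eta_\ell}+13\varepsilon_\ell .$$

*Proof.* Omit the indices, and let $\tilde g_k$ be the mean of the clipped score under $P^k$. Since $(|y|-1/(4\eta))_+\le\eta y^2$, we have $|g_k-\tilde g_k|\le\varepsilon(1+1/(Kw_k))$. Therefore
$$\langle g,u-w\rangle\le\langle\tilde g,u-w\rangle+\varepsilon\sigma(u,w)+3\varepsilon .$$
On the other hand,
$$\mathbb E[\langle\widehat G,u-w\rangle\mid\mathcal F_{t-1}]=\langle\tilde g,u-w\rangle+4\varepsilon\big(\sigma(u,w)-1\big).$$
Combine these relations with Lemma 1 and $\mathbb E[Y^2\mid\mathcal F_{t-1}]\le2V$. $\square$

We now control the regret and the inverse weights jointly from one epoch to the next, in the spirit of [18]. Let $\ell(t)$ be the epoch containing $t$.

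**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T\ge1$,
$$\mathbb E[\mathrm{Reg}(T)]\le96\sqrt{VK(T+15)}+8\big(U^\star-U(w_1)\big)+2\sum_{t=1}^T\mathbb E\,\mathsf E_t(u_{\ell(t)}).$$

*Proof.* Let $L=\ell(T)$, and truncate $I_L$ at $T$. Consider the nonnegative convex functions
$$\Psi_\ell(w)=U^\star-U(w)+\tfrac94\varepsilon_\ell\,\sigma(w^\star,w).$$
Put $X_0=n_0\Psi_0(\bar w_0)$, and for $\ell\ge1$ put
$$X_\ell=\mathbb E\sum_{t\in I_\ell}\Psi_\ell(w_t),\qquad \mathcal E_\ell=\mathbb E\sum_{t\in I_\ell}\mathsf E_t(u_\ell).$$

By concavity,
$$U^\star-U(w_t)\le\tfrac14\big(U^\star-U(\bar w_{\ell-1})\big)+\langle g_t,u_\ell-w_t\rangle+\mathsf E_t(u_\ell).$$
Also $3\sigma(u_\ell,w_t)\ge\frac94\sigma(w^\star,w_t)$. Since $u_\ell\ge\bar w_{\ell-1}/4$ coordinatewise and $\log4-3/4<1$,
$$D(u_\ell\|\bar w_{\ell-1})\le K\big(\tfrac34\sigma(w^\star,\bar w_{\ell-1})+1\big).$$
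Summing Proposition 1 over the epoch and using $K/\eta_\ell=n_\ell\varepsilon_\ell$, we obtain
$$X_\ell\le\frac{n_\ell}4\,\mathbb E\big[U^\star-U(\bar w_{\ell-1})+3\varepsilon_\ell\,\sigma(w^\star,\bar w_{\ell-1})\big]+14n_\ell\varepsilon_\ell+\mathcal E_\ell .$$
We have $3\varepsilon_\ell\le\frac94\varepsilon_{\ell-1}$. By Jensen's inequality, the expectation is thus at most $X_{\ell-1}/n_{\ell-1}$, and
$$X_\ell\le\tfrac12X_{\ell-1}+14\sqrt{VKn_\ell}+\mathcal E_\ell .$$
Sum over $\ell$ and use $X_0=8(U^\star-U(w_1))+\frac94\sqrt{VKn_0}$. This gives
$$\mathbb E[\mathrm{Reg}(T)]\le\sum_{\ell=1}^LX_\ell\le8\big(U^\star-U(w_1)\big)+28\sum_{\ell=0}^L\sqrt{VKn_\ell}+2\sum_{\ell=1}^L\mathcal E_\ell .$$
The claim follows from $n_L\le T+15$ and $28/(1-2^{-1/2})<96$. $\square$

To compare with [7], suppose that $U$ has a gradient $g_C$ on $\mathring\Delta$, centered so that $\langle w,g_C(w)\rangle=0$. Take $S_t(k,x)=\widehat{\mathrm{IF}}_{t-1}(x)$ for any estimator of the influence function. The bias vector of [7] is then $B_t=g_t-\langle w_t,g_t\rangle\mathbf 1-g_C(w_t)$.

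**Corollary 1.** In this setting, suppose that Assumption 1 holds and that $\mathbb E[\widehat{\mathrm{IF}}_{t-1}(R_t)^2\mid\mathcal F_{t-1}]\le V_0$. With $V=KV_0$,
$$\mathbb E[\mathrm{Reg}(T)]\le CK\sqrt{V_0T}+20\sum_{t=1}^T\mathbb E\|B_t\|_\infty .$$
If the second moment is at most $V_0$ under every arm, the choice $V=V_0$ improves the first term to $C\sqrt{KV_0T}$.

*Proof.* The first hypothesis gives $w_{t,k}P^k[\widehat{\mathrm{IF}}_{t-1}^2]\le V_0$, so Assumption 2 holds in both cases. Concavity gives $\mathsf E_t(u)\le2\|B_t\|_\infty$ for all $u\in\Delta$. Since $|g_{1,k}|\le\sqrt{2V}$, it follows that $U^\star-U(w_1)\le2\sqrt{2V}+2\|B_1\|_\infty$. Apply Theorem 1. $\square$

## 5. Bias control for penalized plug-in influence functions

Let $\mathcal G=-\mathcal G$ be a countable class of measurable functions, not all constant, each satisfying $\sup f-\inf f\le1$. For a signed measure $\mu$ of total mass zero, put $\|\mu\|=\sup_{f\in\mathcal G}\mu f$. Define
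$$d(P,Q)=\|P-Q\|\le1,\qquad \rho(n)=\sup_P\mathbb E\,d(\mathsf P_n,P)>0,$$
where $\mathsf P_n$ is the empirical law of $n$ independent samples from $P$.

**Assumption 3.** For every finitely supported $P$ there is a function $\mathrm{IF}[P]:\mathcal X\to[-1,1]$, jointly measurable in $P$ and its argument, such that for every law $Q$,
$$0\le\mathfrak U(P)+Q\,\mathrm{IF}[P]-\mathfrak U(Q)\le2d(P,Q).\tag{3}$$

Other constants can be accommodated by rescaling $\mathfrak U$. The function $\mathrm{IF}[P]$ need only be a supergradient, and it may be discontinuous in $P$.

**Remark 1.** Suppose that $\mathfrak U(P)=\inf_{f\in\mathcal H}Pf$ and that $|Pf-Qf|\le d(P,Q)$ for all $f\in\mathcal H$. Suppose also that a minimizer $f_P$ can be chosen measurably for finitely supported $P$. Then Assumptions 1 and 3 hold with $\mathrm{IF}[P]=f_P-Pf_P$. Indeed, $\mathfrak U$ is concave and $1$-Lipschitz for $d$, and the middle term of (3) equals $Qf_P-\mathfrak U(Q)$.

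The upper bound in (3) also follows from the stability condition $\|\mathrm{IF}[P]-\mathrm{IF}[Q]\|_\infty\le d(P,Q)$ on centered supergradients, because the middle term is at most $(Q-P)(\mathrm{IF}[P]-\mathrm{IF}[Q])$.

### 5.1 Weighted empirical laws

The plug-in mixture gives unequal weights to samples from different laws. The next lemma reduces this situation to independent sampling from one law. It uses the familiar idea of replacing a large weight by many repetitions with random signs.

**Lemma 2.** Let $X_i\sim P_i$ be finitely many independent variables, and let $a_i\ge0$. For every integer $m\ge1$,
$$\mathbb E\Big\|\sum_ia_i(\delta_{X_i}-P_i)\Big\|\le\rho(m)\big(2\|a\|_1+4\sqrt{3m}\,\|a\|_2\big).$$
In particular, for all integers $s,m\ge1$,
$$\rho(s)\le\rho(m)\big(2+7\sqrt{m/s}\big).\tag{4}$$

*Proof.* Assume $a\ne0$. By symmetrization, it suffices to bound $\mathbb E\|\sum_ia_i\epsilon_iz_i\|$, where the $\epsilon_i$ are independent uniform signs and $z_i=\delta_{x_i}-\delta_{x_i'}$ for arbitrary fixed points.

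Fix $\lambda>0$, and put $\nu_i=\lambda a_i+3\lambda^2a_i^2$ and $\nu=\sum_i\nu_i$. Draw $M\sim\mathrm{Poisson}(\nu)$ independent indices with probabilities $\nu_i/\nu$, and give each an independent uniform sign. Let $Z_i$ be the sum of the signs attached to index $i$. The $Z_i$ are independent and symmetric, with $\mathbb EZ_i^2=\nu_i$ and $\mathbb EZ_i^4=\nu_i+3\nu_i^2$. Hölder's inequality gives
$$\mathbb E|Z_i|\ge\frac{\nu_i}{\sqrt{1+3\nu_i}}\ge\lambda a_i .$$
The map $b\mapsto\mathbb E\|\sum_ib_i\epsilon_iz_i\|$ is convex and even in each coordinate, hence nondecreasing in each $b_i\ge0$. By Jensen's inequality,
$$\lambda\,\mathbb E\Big\|\sum_ia_i\epsilon_iz_i\Big\|\le\mathbb E\Big\|\sum_iZ_iz_i\Big\|.$$

We can write $\sum_iZ_iz_i=\sum_{l\le M}(\delta_{W_l}-\delta_{W_l'})$. Each of the sequences $(W_l)$ and $(W_l')$ is independent of $M$ and is i.i.d. with law
$$P=\sum_i\frac{\nu_i}{2\nu}(\delta_{x_i}+\delta_{x_i'}).$$
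The function $N\mapsto\mathbb E\|\sum_{l\le N}(\delta_{W_l}-P)\|$ is nondecreasing and subadditive, so it is at most $(N+m)\rho(m)$. Consequently,
$$\mathbb E\Big\|\sum_ia_i\epsilon_iz_i\Big\|\le\frac{2(\nu+m)\rho(m)}\lambda=2\rho(m)\Big(\|a\|_1+3\lambda\|a\|_2^2+\frac m\lambda\Big).$$
Optimize over $\lambda$. Taking $s$ weights equal to $1/s$ gives (4). $\square$

### 5.2 The penalized score

Fix an epoch $I$ of length $n$, and condition on the history before it. In this subsection write
$$m=\lceil n/J\rceil,\qquad \rho=\rho(m),\qquad \kappa=m\rho^2 .$$
Represent the rewards of each arm during this epoch by a fresh i.i.d. sequence, whose entries are revealed on successive pulls.

For $0\le j<\log_2n$, *block* $(k,j)$ consists of entries $2^j,\dots,2^{j+1}-1$ of arm $k$. Let $\mathsf Q_{k,j}$ be its empirical law. The blocks are independent. Arm $k$ is at *level* $j_{t,k}=j$ in round $t$ if $(k,j)$ is its last block fully observed before that round. An arm not yet pulled in the epoch has no level.

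Put $\widehat P_t^k=\mathsf Q_{k,j_{t,k}}$, or a fixed point mass if the arm has no level, and let $\widehat P_t=\sum_kw_{t,k}\widehat P_t^k$. Call level $j$ *high* if $2^j\ge n/K^2$, and *low* otherwise. Define
$$y_j=\frac{K2^j}n,\qquad \theta_j=\min\{y_j,1/y_j\}^{1/2},\qquad \lambda_j=\sqrt{Kn}\,\theta_j+m\rho\,\mathbf 1\{j\text{ is high}\}.$$
Summing two geometric series shows that $\sum_j\theta_j\le7$.

The penalty of an arm at level $j$ is
$$\pi_{t,k}=\min\{1,\lambda_j2^{-j}w_{t,k}\},$$
and $\pi_{t,k}=0$ if the arm has no level. Our score is
$$S_t(k,x)=\mathrm{IF}[\widehat P_t](x)-2\pi_{t,k}.\tag{5}$$
It satisfies Assumption 2 with $V=9$.

An arm is pulled at most $2^{j+1}$ times while at level $j$. If $Z\ge0$ is a function of block $(k,j)$, then $Z\mathbf 1\{j_{t,k}=j\}$ is $\mathcal F_{t-1}$-measurable. We may therefore replace $w_{t,k}$ by $\mathbf 1\{A_t=k\}$ under the expectation, which gives
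$$\mathbb E\Big[Z\sum_{t\in I}w_{t,k}\mathbf 1\{j_{t,k}=j\}\Big]\le2^{j+1}\,\mathbb EZ.\tag{6}$$

The weights depend on the data, so Lemma 2 cannot be applied directly to $\widehat P_t$. The following decomposition holds for all blocks simultaneously. Its fourth-power term is what keeps logarithms out of $\sqrt{KT}$.

**Lemma 3.** There are random variables $\Lambda_2,\Lambda_4\ge0$, with $\mathbb E\Lambda_2\le39\kappa$ and $\mathbb E\Lambda_4\le78K$, that have the following property. For every $f\in\mathcal G$ there are nonnegative arrays $a,b$ such that
$$\sum_{k,j}a_{k,j}^2\le\Lambda_2,\qquad \sum_{k,j}b_{k,j}^4\le\Lambda_4,$$
and, for all $k$ and $j$,
$$(\mathsf Q_{k,j}-P^k)f\le2\rho+2^{1-j/2}\big(\theta_j^{-1/2}+a_{k,j}+b_{k,j}\big).$$

*Proof.* Index the blocks by $i=(k,j)$, and put
$$\xi_i(f)=2^{j/2}\big((\mathsf Q_i-P^k)f-2\rho\big)_+,\qquad \zeta_i(f)=\Big(\frac{\xi_i(f)^2-1}4-\log\frac1{\theta_j}\Big)_+ .$$
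For $\tau\ge0$, let $\Phi(\tau)=\sup_{f\in\mathcal G}\sum_i(\zeta_i(f)-\tau)_+$. We first show that
$$\mathbb E\Phi(\tau)\le32\kappa+7Ke^{-\tau}.\tag{7}$$

For an array $s$ of nonnegative integers, set
$$F(s)=\Big\|\sum_is_i2^{j/2}(\mathsf Q_i-P^k)\Big\|-2\rho\sum_is_i2^{j/2}.$$
Each of the $2^j$ samples in block $i$ has weight $s_i2^{-j/2}$. Lemma 2 gives
$$\mathbb EF(s)\le4\sqrt{3\kappa}\,\|s\|_2\le32\kappa+\tfrac38\|s\|_2^2 .$$
Changing one sample changes $F(s)$ by at most its weight. The exponential form of the bounded differences inequality [6] thus gives $\log\mathbb Ee^{F(s)-\mathbb EF(s)}\le\|s\|_2^2/8$.

Put $h_i=\tau+\log(1/\theta_j)\ge0$ and
$$W=\sup_s\Big\{F(s)-\|s\|_2^2-\sum_{i:s_i>0}h_i\Big\}.$$
Bound the supremum of the exponentials by their sum, and use $\sum_{l\ge1}e^{-l^2/2}<1$. This yields
$$\mathbb Ee^W\le e^{32\kappa}\prod_i(1+e^{-h_i})\le\exp\big(32\kappa+7Ke^{-\tau}\big).$$
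Given $f$, let $s_i$ be an integer nearest to $\xi_i(f)/2$ when $\zeta_i(f)>\tau$, and let $s_i=0$ otherwise. In the first case $\xi_i(f)>0$, and
$$s_i\xi_i(f)-s_i^2-h_i\ge\frac{\xi_i(f)^2-1}4-h_i=\zeta_i(f)-\tau .$$
Testing the norm in $F(s)$ against $f$ shows that $\Phi(\tau)\le W$. Jensen's inequality now proves (7).

Take $\tau_0=\log(1+K/\kappa)$, so that $Ke^{-\tau_0}\le\kappa$ and $\kappa\tau_0\le K$. Define
$$a_i=(\zeta_i-\tau_0)_+^{1/2},\quad b_i=\min\{\zeta_i,\tau_0\}^{1/2},\quad \Lambda_2=\Phi(\tau_0),\quad \Lambda_4=2\int_0^{\tau_0}\Phi(\tau)\,d\tau .$$
The expectation bounds follow from (7). The bound on $\sum_ia_i^2$ holds by definition. The bound on $\sum_ib_i^4$ follows from $\min\{\zeta,\tau_0\}^2\le2\int_0^{\tau_0}(\zeta-\tau)_+\,d\tau$. Finally,
$$\xi_i^2/4\le\tfrac14+\log(1/\theta_j)+\zeta_i\le\theta_j^{-1}+a_i^2+b_i^2 .$$
Taking square roots gives the last assertion. $\square$

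**Proposition 2.** For every $u\in\Delta$ determined at the start of the epoch,
$$\mathbb E\sum_{t\in I}\langle\pi_t,u\rangle\le18\sqrt{Kn}+8n\rho.\tag{8}$$
Moreover,
$$\mathbb E\sum_{t\in I}\Big(d(\widehat P_t,P^{w_t})-\langle\pi_t,w_t\rangle\Big)_+\le82\sqrt{Kn}+94n\rho.\tag{9}$$

*Proof.* There are at most $2\log_2K\le4J$ high levels. By (6), each arm satisfies
$$\mathbb E\sum_{t\in I}\pi_{t,k}\le2\sum_j\lambda_j\le14\sqrt{Kn}+8Jm\rho .$$
Since $Jm\rho\le n\rho+J$ and $J\le\sqrt{Kn}/2$, this proves (8).

For (9), fix $t$ and $f\in\mathcal G$, and consider the contribution of arm $k$,
$$\Gamma_k=w_{t,k}\big((\widehat P_t^k-P^k)f-\pi_{t,k}\big).$$
We bound $\sum_k\Gamma_k$ by nonnegative quantities that do not depend on $f$, and then sum their expectations over the epoch.

*Arms without a level.* Here $\Gamma_k\le w_{t,k}$. The expected total of these bounds is the expected number of first pulls, which is at most $\min\{K,n\}\le\sqrt{Kn}$.

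*Arms at a low level $j$.* Here $\Gamma_k\le w_{t,k}\,d(\mathsf Q_{k,j},P^k)$. By (6) and (4), the expected total is at most
$$K\sum_{j:\,2^j<n/K^2}2^{j+1}\rho(2^j)\le\rho\big(8n/K+49\sqrt{mn}\big)\le53n\rho .$$

*Arms at a high level $j$.* If $\pi_{t,k}=1$, then $\Gamma_k\le0$. Otherwise write $w=w_{t,k}$, so that $w\pi_{t,k}=\lambda_j2^{-j}w^2$. Let $a=a_{k,j}$ and $b=b_{k,j}$ be given by Lemma 3. The arithmetic–geometric mean inequality, with two and four terms respectively, gives
$$2^{1-j/2}wa\le m\rho\,2^{-j}w^2+\frac{a^2}{m\rho},$$
$$2^{1-j/2}wb\le\frac w{\sqrt{2^j\theta_j}}+\frac12\sqrt{Kn}\,\theta_j2^{-j}w^2+\frac{b^4}{2\sqrt{Kn}} .$$
The penalty cancels both terms containing $w^2$. The arms at high levels therefore contribute at most
$$2\rho+\frac{\Lambda_2}{m\rho}+\frac{\Lambda_4}{2\sqrt{Kn}}+3\sum_{k,j}\frac{w_{t,k}\mathbf 1\{j_{t,k}=j\}}{\sqrt{2^j\theta_j}} .$$
The first three terms have expected total at most $41n\rho+39\sqrt{Kn}$.

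In the last term, $(2^j\theta_j)^{-1/2}$ is at most $\sqrt{K/n}$ when $y_j\ge1$, and equals $\sqrt{K/n}\,y_j^{-3/4}$ when $y_j<1$. Use $\sum_kw_{t,k}=1$ in the first case and (6) in the second. The expected total of this term is at most
$$3\sqrt{Kn}\Big(1+2\sum_{j:\,y_j<1}y_j^{1/4}\Big)\le42\sqrt{Kn}.$$
Adding the three cases proves (9). $\square$

### 5.3 The regret bound

**Theorem 2.** Suppose Assumptions 1 and 3 hold. Run Algorithm 1 with the score (5) and $V=9$. Then, for every $T\ge1$,
$$\mathbb E[\mathrm{Reg}(T)]\le C\min\Big\{T,\ \sqrt{KT}+T\rho\big(\lceil T/J\rceil\big)\Big\}.$$

*Proof.* Put $\phi_t=\mathfrak U(\widehat P_t)+\mathrm{IF}[\widehat P_t]$. By (3),
$$U(u)\le P^u\phi_t,\qquad U(w_t)\ge P^{w_t}\phi_t-2d(\widehat P_t,P^{w_t}).$$
These inequalities imply $U^\star-U(w_t)\le4$, which gives the linear bound. They also imply
$$\mathsf E_t(u)\le2\Big(d(\widehat P_t,P^{w_t})-\langle\pi_t,w_t\rangle\Big)_++2\langle\pi_t,u\rangle .$$
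The right side is nonnegative, so we may complete the last epoch when summing it. With $m_\ell=\lceil n_\ell/J\rceil$, Theorem 1 and Proposition 2 give
$$\mathbb E[\mathrm{Reg}(T)]\le C\sqrt{KT}+C\sum_{\ell\le\ell(T)}n_\ell\,\rho(m_\ell).$$
Let $M=\lceil T/J\rceil$. Then $M/m_\ell\le1+T/n_\ell$, and (4) gives
$$n_\ell\,\rho(m_\ell)\le\rho(M)\big(9n_\ell+7\sqrt{Tn_\ell}\big).$$
The lengths $n_\ell$ grow geometrically and are at most $16T$. Hence the sum is at most $CT\rho(M)$. $\square$

Call $r:\{1,2,\dots\}\to(0,1]$ a *regular rate* if $r(1)=1$, $r$ is nonincreasing, and $\sqrt n\,r(n)$ is nondecreasing. Examples are $\min\{1,Bn^{-\alpha}\}$ with $B\ge1$ and $0<\alpha\le1/2$.

**Remark 2.** The exact values of $\rho$ are not needed. If $\rho\le r$ for a regular rate, one may use $r$ in both the algorithm and the theorem. Indeed, Lemma 2 holds with any upper bound for $\rho(m)$, and $r$ satisfies (4). Regularity loses no generality up to scale: the function
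$$n\mapsto\rho(1)^{-1}\sup_s\rho(s)\min\{1,\sqrt{s/n}\}$$
is a regular rate, and by (4) it is within a factor $9$ of $\rho/\rho(1)$.

## 6. A matching lower bound

We hide the best arm at the end of a chain of $J$ nested sets. The learner can distinguish the next set only after sampling the current one many times. The information is hidden by random polynomials, as in Shamir's secret sharing [17]. Its layers are nested so that the complexity of the utility does not grow with $J$.

Fix integers $v,J\ge1$ and a finite field $\mathbb F$ of size $q\ge20(vJ)^2$. Let
$$\mathcal X_{v,J}=\mathbb F\times\mathbb F^{2J}\times\{0,1\}.$$
Consider a tuple $p=(p_1,\dots,p_{2J})$ of polynomials of degree less than $v$. For $z=(x,y,\beta)\in\mathcal X_{v,J}$, define the *depth* $\operatorname{dep}_p(z)$ as the length of the longest common prefix of $y$ and $p(x)$. Let $\mathcal H_{v,J}$ consist of the functions
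$$h_p(z)=\mathbf 1\{\operatorname{dep}_p(z)\equiv\beta\pmod2\}.$$

**Lemma 4.** The VC dimension of $\mathcal H_{v,J}$ is less than $10(v+1)$, for every $J$.

*Proof.* Fix a set $Z$ of $10(v+1)$ points. Given $p$, choose a deepest point of $Z$ for each first coordinate $x$ that occurs. Let $B$ consist of the $v$ deepest chosen points, or all of them if there are fewer. Let $\tilde p$ be the tuple of polynomials of degree less than $|B|$ that interpolates the pairs $(x,y)$ in $B$. It depends only on $B$.

Partition $Z$ into $v+1$ possibly empty groups: one for each first coordinate occurring in $B$, and one for all remaining points. We claim that each group has an integer $s$ such that, on that group,
$$\operatorname{dep}_p(z)=\min\{s,\operatorname{dep}_{\tilde p}(z)\}.\tag{10}$$
For the group of $z'\in B$, take $s=\operatorname{dep}_p(z')$. If the remaining group is nonempty, then $|B|=v$, and we take $s=\min_B\operatorname{dep}_p$. Uniqueness of interpolation then gives $p_i=\tilde p_i$ for $i\le s$. In either case the points of the group have depth at most $s$, and $p(x)$ and $\tilde p(x)$ share their first $s$ coordinates. This proves (10).

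Given $B$, the parities in (10) are determined by the parity of $s$ and the set $\{\operatorname{dep}_{\tilde p}<s\}$. A group of size $l$ thus has at most $2(l+1)$ patterns. By the arithmetic–geometric mean inequality, $Z$ has at most $22^{v+1}$ patterns for each $B$. There are at most $(10e)^{v+1}$ choices of $B$. Since $220e<2^{10}$, the set $Z$ is not shattered. $\square$

**Proposition 3.** Let $J=\lfloor\log_2K\rfloor$, $v=\lceil T/J\rceil$, and $\mathfrak U(P)=-\max_{h\in\mathcal H_{v,J}}Ph$. For every policy there are $K$ arms on $\mathcal X_{v,J}$ such that $\mathbb E[\mathrm{Reg}(T)]\ge T/10$.

*Proof.* We draw the instance at random. Choose $p$ uniformly. Independently, let $\mathcal A_0$ be the set of all arms, and for $1\le j\le J$ let $\mathcal A_j$ be a uniform subset of $\mathcal A_{j-1}$ of size $2^{J-j}$. Write $\mathcal A_J=\{k_\star\}$. The *rank* of an arm is the largest $j$ for which it belongs to $\mathcal A_j$.

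An arm of rank $j$ draws $x$ and $\beta$ independently and uniformly. It sets $y_i=p_i(x)$ for $i\le\min\{2j+\beta,2J\}$, and draws the other coordinates independently and uniformly.

For $k\ne k_\star$ we have $P^kh_p\ge1-1/q$. Under $P^{k_\star}$, the bit $\beta$ is independent of $(x,y)$, so $P^{k_\star}h=1/2$ for every $h\in\mathcal H_{v,J}$. Hence
$$U^\star-U(w)\ge\frac{1-w_{k_\star}}2-\frac1q.\tag{11}$$

Let $M_j$ count the pulls of arms in $\mathcal A_j$ during the first $T$ rounds. The first coordinates $x_1,\dots,x_T$ of the rewards can be drawn in advance, independently of the instance. They are distinct with probability at least $1-T^2/(2q)\ge39/40$. For now, condition on distinct values of these coordinates.

Fix $j<J$. Stop the history after the $v$th pull in $\mathcal A_j$, or at time $T$ if that comes first. A polynomial $p_i$ with $i>2j$ is evaluated only on pulls in $\mathcal A_j$. Up to the stopping time, it is therefore evaluated at no more than $v$ distinct points. Given fewer than $v$ values of a uniform polynomial of degree less than $v$, its value at a new point is uniform.

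Consequently, given all the sets $\mathcal A_i$, the law of the stopped history is unchanged if these evaluations are replaced by fresh uniform variables. After this replacement, all arms in $\mathcal A_j$ behave identically. The stopped history is thus independent of $\mathcal A_{j+1}$ given $\mathcal A_0,\dots,\mathcal A_j$.

Each arm of $\mathcal A_j$ lies outside $\mathcal A_{j+1}$ with conditional probability at least $1/2$. The stopped history contains $\min\{M_j,v\}$ pulls in $\mathcal A_j$. Since $v\le T$ and $M_J\le M_j\le T$, we obtain
$$\mathbb E[M_j-M_{j+1}]\ge\tfrac12\mathbb E\min\{M_j,v\}\ge\frac v{2T}\,\mathbb EM_J .$$
Sum over $j<J$ and use $vJ\ge T$. This gives $T-\mathbb EM_J\ge\frac12\mathbb EM_J$, so $\mathbb EM_J\le2T/3$.

Removing the conditioning gives $\mathbb EM_J\le2T/3+T/40$. By (11), the regret averaged over instances is at least $T/6-T/80-T/20\ge T/10$. $\square$

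We use two classical facts to finish.

- For every policy there are $K$ Bernoulli arms on which the expected regret for the mean is at least $c\min\{T,\sqrt{KT}\}$ [3, proof of Theorem 5.1].
- A class of indicators with VC dimension at most $v\ge1$ satisfies $\mathbb E\sup_h|(\mathsf P_n-P)h|\le C\sqrt{v/n}$ [20, Theorem 8.3.23].

**Theorem 3.** For every regular rate $r$ there is a utility on a countable subset of $[0,1]$ that satisfies Assumptions 1 and 3 with $\rho\le r$ and has the following property. For every $K\ge2$, every $T\ge1$ and every policy, some $K$-armed instance satisfies
$$\mathbb E[\mathrm{Reg}(T)]\ge c\min\Big\{T,\ \sqrt{KT}+T\,r\big(\lceil T/J\rceil\big)\Big\}.$$

*Proof.* Let $\mathcal X$ be the disjoint union of a two-point set $\{o,o'\}$ and all the sets $\mathcal X_{v,J}$ with $v,J\ge1$. It is countable, so we may identify it with a subset of $[0,1]$. Let $\mathcal H$ contain $-\mathbf 1_{\{o\}}$ and the functions $-r(v)h$ for $h\in\mathcal H_{v,J}$, each extended by zero outside its piece.

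Put $\mathfrak U(P)=\inf_{f\in\mathcal H}Pf$ and $\mathcal G=\mathcal H\cup(-\mathcal H)$. The infimum is attained for finitely supported $P$, so Remark 1 applies.

To bound $\rho$, fix $P$ and enumerate the pieces as $\mathcal X_i$. Let $Z_i$ be the maximum of $|(\mathsf P_n-P)f|$ over the functions attached to $\mathcal X_i$. For the piece $\mathcal X_{v,J}$, Lemma 4 and regularity give
$$\mathbb EZ_i\le Cr(v)\min\{1,\sqrt{v/n}\}\le Cr(n).$$
For the two-point piece, $\mathbb EZ_i\le n^{-1/2}\le r(n)$.

Resampling one observation changes $Z_i$ by at most $1/n$, and changes it only if the old or the new observation lies in $\mathcal X_i$. The Efron–Stein inequality [6] therefore gives $\operatorname{Var}Z_i\le P(\mathcal X_i)/n$. Hence
$$\mathbb E\sup_iZ_i\le\sup_i\mathbb EZ_i+\Big(\sum_i\operatorname{Var}Z_i\Big)^{1/2}\le Cr(n).$$

All functions in $\mathcal H$ are nonpositive. On laws supported by $\mathcal X_{v,J}$, the utility is thus $r(v)$ times that of Proposition 3. This gives the lower bound $Tr(\lceil T/J\rceil)/10$. On laws supported by $\{o,o'\}$, the problem is a Bernoulli bandit, which gives $c\min\{T,\sqrt{KT}\}$. Take the larger of the two bounds. Finally, divide $\mathcal H$ by a universal constant to ensure $\rho\le r$. $\square$

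Theorems 2 and 3 together determine the minimax regret over utilities with $\rho\le r$, up to constants that do not depend on $r$, $K$ or $T$.

## 7. Applications

### 7.1 Variance utility

**Proposition 4.** For the variance of laws on $[0,1]$, the minimax regret has order $\min\{T,\sqrt{KT}\}$.

*Proof.* We have $\operatorname{Var}(P)=\min_{a\in[0,1]}\int(x-a)^2\,dP(x)$, and the minimizer is the mean. Remark 1 applies with $\mathcal G$ consisting of the functions $\pm(x-a)^2$ for rational $a\in[0,1]$. These functions are $2$-Lipschitz, so $d\le2W_1$. Writing $W_1$ as the $L^1$ distance between distribution functions gives $\rho(n)\le n^{-1/2}$. Theorem 2 yields the upper bound.

For the lower bound, let arm $k$ give mass $\mu_k/2$ to each of $0$ and $1$, and its remaining mass to $1/2$. Then $U(w)=\frac14\sum_kw_k\mu_k$. Each observation is equivalent to a Bernoulli observation with mean $\mu_k$, so the classical lower bound applies. $\square$

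### 7.2 Wasserstein utility

Let $\mathcal X$ be the closed ball of radius $1/2$ centered at the origin of $\mathbb R^N$. Fix any law $Q$ on $\mathcal X$, and put $\mathfrak U(P)=-W_2^2(P,Q)$.

**Proposition 5.** For arbitrary arm laws on $\mathcal X$, the algorithm of Theorem 2 satisfies
$$\mathbb E[\mathrm{Reg}(T)]\le C_N\begin{cases}\sqrt{KT},&N\le3,\\ \sqrt{KT}+\sqrt{T\log K}\,\log(2T),&N=4,\\ \sqrt{KT}+T^{1-2/N}(\log K)^{2/N},&N\ge5,\end{cases}$$
where $C_N$ depends only on $N$.

*Proof.* Write $\varphi^c(y)=\min_{x\in\mathcal X}\{|x-y|^2-\varphi(x)\}$. Kantorovich duality [16, Chapter 1] gives
$$\mathfrak U(P)=\min_\varphi\,(-P\varphi-Q\varphi^c),$$
where the minimum is over continuous $\varphi$ with $\varphi=\varphi^{cc}$ and $\varphi(0)=0$. Each such potential has oscillation at most $1$, and $|x|^2-\varphi(x)$ is convex and $1$-Lipschitz. The potentials form a compact subset of $C(\mathcal X)$, so a minimizer can be chosen measurably. Remark 1 applies, with $\mathcal G$ a countable dense set of potentials together with their negatives.

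Uniformly bounded convex $1$-Lipschitz functions on $\mathcal X$ have uniform metric entropy at most $C_N\epsilon^{-N/2}$, by Bronshtein's theorem. As in [9], Dudley's entropy bound then gives $\rho(n)\le C_Nn^{-1/2}$ for $N\le3$, $\rho(n)\le C_Nn^{-1/2}\log(2n)$ for $N=4$, and $\rho(n)\le C_Nn^{-2/N}$ for $N\ge5$. Apply Theorem 2. $\square$

For comparison, [7] treats $N=1$. Its square-root bound is on the truncated simplex, and it assumes that the target and all arms have densities bounded below.

## 8. Concluding remarks

Under Assumptions 1 and 3, the regret of a concave utility bandit has two parts. Finding the good arms costs $\sqrt{KT}$, as for the mean. Estimating the utility costs as much as $\log K$ learning problems of length $T/\log K$. A penalty based on each arm's weight and sample size attains both rates without an exploration floor.

Unlike Corollary 1, Theorem 2 assumes bounded influence functions and an empirical rate that holds for all laws on the reward space. Its optimality is over the class of utilities with a given rate, and a particular utility may be easier. For example, we have not shown that the dependence on $\log K$ in Proposition 5 is necessary.
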